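# Recovery Time as a Source of Discounting in Markov Decision Processes: Exact Minimax Guarantees for Stationary Short-Horizon Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans in a noise-free model of a Markov Decision Process (MDP) can hedge against transition noise by lowering its discount factor. Chen et al. (2026) justified this for noise that one action can undo, by bounding the loss of a nonstationary policy that backtracks after every noise event. In this paper, we show that backtracking is unnecessary, and we determine the best possible bound. We allow the time needed to undo noise to have an arbitrary distribution. This distribution determines a reduced discount factor, and a stationary policy planned with it has an explicit loss bound at every noise level. For positive, finitely supported recovery times, no policy that lacks the noise kernel can guarantee a smaller loss. We further show that planning with a shorter horizon forfeits this guarantee, and that so does planning with a longer one when the recovery time is random.

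## 1. Introduction

The discount factor sets how far ahead an agent plans. If noise often knocks the agent off course, distant rewards take longer to reach than a noise-free model predicts, so a shorter planning horizon should be appropriate. Making this precise requires knowing how much shorter the horizon should be and how much value is lost.

Chen et al. (2026) give an answer in their Theorem 6.1. Noise overrides each transition with probability $\epsilon<1/2$. They assume that one action undoes it with certainty, that it lowers the reward by at most $C_{\min}$, and that it does not raise the optimal value. They plan without noise at a discount $\gamma'<\gamma$, and then modify the resulting policy so that it reverses each noise event before continuing. With values normalized to $[0,1]$, this nonstationary policy loses at most

$$\frac{C_{\min}\epsilon\gamma}{1-2\epsilon}+2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}. \tag{1}$$

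The modified policy must recognize noise events and keep an unbounded stack of them. The bound can diverge as $\epsilon\to1/2$, although no loss exceeds $1$. The theorem also leaves open whether $\gamma'$ is better than any other discount.

In this work, we strengthen that theorem in four ways, summarized in Table 1.

1. **The policy is stationary.** The unmodified $\gamma'$-optimal policy already satisfies (1) (Section 5).
2. **The noise is more general.** Recovery may take several steps, take a random time, or fail, and $\epsilon$ may be any number in $(0,1)$ (Section 4).
3. **The bound is exact.** After an explicit increasing transformation of the reward, the $\gamma'$-optimal policy loses at most an explicit quantity $L_C$. This is the minimax loss over all policies that do not know the noise kernel (Sections 4 and 6.1).
4. **The discount is forced.** No smaller discount attains $L_C$. If the recovery time is random, no larger discount does either (Section 6.2).

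*Table 1.* **Recovery times and the discounts they induce.** Here $\epsilon$ is the probability of noise and $g$ is the generating function of the recovery time. The optimality claims concern positive, finitely supported recovery times.

| Noise model | Recovery time | Effective discount $\gamma'$ | Relationship |
|---|---|---|---|
| Sticky | $0$ | $\frac{\gamma(1-\epsilon)}{1-\gamma\epsilon}$ | Same optimal policies (known) |
| Reset | $\infty$ | $\gamma(1-\epsilon)$ | Same optimal policies (known) |
| Reversible | $1$ | $\frac{2\gamma(1-\epsilon)}{1+\sqrt{1-4\gamma^2\epsilon(1-\epsilon)}}$ | A stationary policy is minimax optimal (new) |
| Recoverable | Random | Root of $x=\gamma(1-\epsilon)+\gamma\epsilon xg(x)$ | A stationary policy is minimax optimal, at this discount only (new) |

## 2. Related Work

**Discounting as a substitute for noise.** The benefits and costs of a reduced discount were studied by Petrik & Scherrer (2008) and Jiang et al. (2015; 2016). Mixing the transitions with a fixed distribution is exactly equivalent to reducing the discount (Rathnam et al., 2021; 2023). The closest work to ours is that of Chen et al. (2026). We take from them the noise model, the discount for one-step recovery, the comparison of two geometric weight sequences, and the idea that repeated noise can push the agent down a ladder of rewards. They show that their evaluation of the backtracking policy is tight, but give no lower bound on the loss. They also suggest informally that a value-greedy agent should do as well as a backtracking one. Corollary 5.2 proves that it has the same guarantee.

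**Robust MDPs and simulation lemmas.** When the overriding kernel is unrestricted, the robust policy is optimal for the discount $\gamma(1-\epsilon)$ (Wang et al., 2023, Proposition F.1). Lobel & Parr (2024) give the tight value error for unrestricted perturbations. Both results correspond to infinite recovery time in our setting. A loss of order $\epsilon D$ in an MDP of diameter $D$ follows from standard bounds on the span of the value function (Jaksch et al., 2010); see Yang et al. (2026) for a related average-reward perturbation bound. We need only local recovery, and we obtain the exact worst-case loss.

**Recovery from errors.** Backtracking along a biased random walk is a classical defense against noise (Feige et al., 1994). Recoverability is also known to keep errors from compounding in imitation learning (Ross et al., 2011). Our equation for $\gamma'$ has the form of the busy-period equation of queueing theory (Takács, 1962). Our upper bound uses the telescoping argument of Kakade & Langford (2002), and is close in spirit to comparison with exponential cones in biased tug-of-war (Peres et al., 2010).

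## 3. Preliminaries and Notation

Let $M=(S,A,P,R)$ be a finite MDP with rewards $R:S\to[0,1]$. We call it the *clean* MDP. Fix $\gamma,\epsilon\in(0,1)$. A *noise kernel* $P'$ defines the noisy dynamics

$$P_{\rm noisy}=(1-\epsilon)P+\epsilon P'.$$

We write $PU(s,a)=\sum_{s'}P(s'|s,a)U(s')$ and $x_+=\max\{x,0\}$. The point mass at $j$ is $\delta_j$, and $x^\infty=0$ for $x\in[0,1)$. All values are normalized by one minus the discount:

- $v^\pi_\beta[h](s)=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^th(R(s_t))$ is the clean value of $\pi$ at discount $\beta$, with rewards transformed by $h$. We omit $[h]$ when $h$ is the identity.
- $v^\pi_{\rm noisy}(s)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t)$ is the value under $P_{\rm noisy}$, always with the true reward and discount.

A star denotes the optimal value. We write $\pi^*_\beta[h]$ for an arbitrary deterministic stationary policy attaining $v^*_\beta[h]$ at all states. The *loss* of $\pi$ is $\max_s\big(v^*_{\rm noisy}(s)-v^\pi_{\rm noisy}(s)\big)$.

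We say that noise *does not help* if $v^*_{\rm noisy}\le v^*_\gamma$. This is the assumption made by Chen et al. By monotonicity of the noisy Bellman operator, it holds whenever

$$P'v^*_\gamma(s,a)\le\max_{a'}Pv^*_\gamma(s,a')\quad\text{for all }s,a. \tag{2}$$

## 4. Recoverable Noise

We describe noise by the time it would take to undo in the clean MDP and by the reward given up in the meantime.

**Definition 4.1** (Recoverable Noise). Let $\nu$ be a distribution on $\{0,1,2,\dots\}\cup\{\infty\}$ and let $C\in[0,1]$. The kernel $P'$ is *$(\nu,C)$-recoverable* if, for every $(s,a)$, there are a policy in the clean MDP, started from $s_0\sim P'(\cdot|s,a)$, and a stopping time $\tau$ with law $\nu$, such that almost surely

$$s_\tau=s\ \text{ if }\tau<\infty,\qquad R(s_t)\ge R(s)-C\ \text{ for all }t<\tau.$$

The policy and $\tau$ may use the history and independent randomization.

Sticky noise, which leaves the state unchanged, is $(\delta_0,0)$-recoverable. Every kernel is $(\delta_\infty,1)$-recoverable. A reversing action that fails with probability $\zeta$ gives $\nu=(1-\zeta)\delta_1+\zeta\delta_\infty$ with $C=1$. The recovery policies need only exist, and the agent is never asked to find or execute them.

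Let $g(x)=\sum_{j<\infty}\nu(j)x^j$. The *effective discount* $\gamma'$ is the solution in $[0,1]$ of

$$\gamma'=\gamma(1-\epsilon)+\gamma\epsilon\,\gamma'g(\gamma'). \tag{3}$$

The right side minus the left side is convex in $\gamma'$, positive at $0$, and negative at $\gamma$ and at $1$. Hence the solution is unique and $0<\gamma'<\gamma$. Informally, a step either succeeds at once, or must be repeated after a recovery whose own steps are also exposed to noise.

Next, define

$$\theta=g(\gamma'),\qquad q=\frac{\gamma\epsilon(1-\theta)}{1-\gamma+\gamma\epsilon(1-\theta)},\qquad \phi(r)=(1-q)\sum_{k\ge0}q^k(r-kC)_+ .$$

The function $\phi$ is convex and vanishes for $r\le0$. Its slope at almost every $r>0$ is $\phi'(r)=1-q^{\lceil r/C\rceil}$, read as $1$ when $C=0$. Our bound is

$$L_C=\int_0^1\ell(\phi'(r))\,dr,\qquad\text{where}\quad \ell(\lambda)=\max_{T=0,1,2,\dots}\big(\gamma^T-\lambda(\gamma')^T\big).$$

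In particular, $L_0=\ell(1)$ and $L_1=\ell(1-q)$.

**Theorem 4.2** (Stationary Short-Horizon Policies). *Let $P'$ be $(\nu,C)$-recoverable.*

*(a) The policy $\pi=\pi^*_{\gamma'}[\phi]$ satisfies*

$$v^\pi_{\rm noisy}\ \ge\ v^*_{\gamma'}[\phi]\ \ge\ v^*_\gamma-L_C.$$

*(b) The policy $\pi=\pi^*_{\gamma'}$, planned with the original reward, satisfies*

$$v^\pi_{\rm noisy}\ \ge\ \max\Big\{v^*_{\gamma'}-\frac{Cq}{1-q},\ (1-q)v^*_{\gamma'}\Big\}\ \ge\ v^*_\gamma-\min\Big\{L_0+\frac{Cq}{1-q},\ L_1\Big\}.$$

*If noise does not help, the quantities subtracted from $v^*_\gamma$ bound the losses of these policies.*

Neither policy depends on $P'$. For $C\in\{0,1\}$, the function $\phi$ is linear on $[0,1]$, so the two planning problems have the same optimal policies.

### 4.1. Proof Outline for Theorem 4.2

The theorem follows from three lemmas, proved in Appendix A.1. The first expresses the noisy value of any policy through the clean Bellman equation at discount $\gamma'$. Let $b=1-\gamma\epsilon\theta$, and let $\psi:[-1,1]\to\mathbb R$ be any nondecreasing function with

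$$\psi(r)=(1-q)r+q\,\psi(r-C)\quad\text{for }r\in[0,1]. \tag{4}$$

Both $\phi$ and $r\mapsto r-Cq/(1-q)$ qualify. For $U:S\to\mathbb R$, define the *action gap* and the *recovery slack* by

$$G_U(s,a)=U(s)-(1-\gamma')\psi(R(s))-\gamma'PU(s,a),$$

$$\Delta_U(s,a)=P'U(s,a)-\theta U(s)-(1-\theta)\psi(R(s)-C).$$

**Lemma 4.3.** *For every $U$ and every policy $\pi$, including randomized policies that use the history of states and noise events,*

$$v^\pi_{\rm noisy}(s)=U(s)+\mathbb E\sum_{t\ge0}\gamma^t\big(\gamma\epsilon\,\Delta_U-b\,G_U\big)(s_t,a_t),$$

*where the expectation is over the noisy trajectory from $s$.*

**Lemma 4.4.** *If $P'$ is $(\nu,C)$-recoverable and $W=v^*_{\gamma'}[\psi]$, then $\Delta_W\ge0$.*

**Lemma 4.5.** *Let $w_t=(1-\gamma)\gamma^t$ and $w'_t=(1-\gamma')(\gamma')^t$. For every $\lambda>0$,*

$$\sum_{t\ge0}(w_t-\lambda w'_t)_+=\ell(\lambda),\qquad\text{and}\qquad\sum_{t\ge0}\max_{r\in[0,1]}\big(w_tr-w'_t\phi(r)\big)=L_C.$$

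*The maxima are attained by a nondecreasing sequence $(r_t)$ with $r_0=0$ and $r_t=1$ for all large $t$. Each $r_t$ is $1$ or a multiple of $C$.*

An optimal short-horizon policy has zero action gap everywhere, so the first two lemmas show that its noisy value is at least $W$. The possibility of recovery is already reflected in $W$, which is why the agent need not backtrack. The third lemma compares $W$ with $v^*_\gamma$.

## 5. Sticky, Reset, and Reversible Noise

Lemma 4.3 contains the two known exact equivalences. Take $\psi=\phi$ and $W=v^*_{\gamma'}[\phi]$. For sticky noise, with $(\nu,C)=(\delta_0,0)$, the slack is zero. For a reset to a fixed distribution, with $(\nu,C)=(\delta_\infty,1)$, the slack is constant. In both cases, maximizing the noisy value amounts to choosing actions with zero gap.

Between these extremes, the mean recovery time gives a bound that does not depend on the horizon. The proofs for this section are in Appendix A.2.

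**Corollary 5.1** (Finite Mean Recovery Time). *Suppose that $\nu$ has mean $D$ and that $\kappa=\epsilon(1+D)<1$. Put $\bar q=\epsilon D/(1-\epsilon)$. Then*

$$L_C\ \le\ \bar L_C:=\kappa\int_0^1\Big(\frac{1-\kappa}{1-\bar q^{\lceil r/C\rceil}}\Big)^{\frac{1-\kappa}{\kappa}}dr\ \le\ \kappa(1-\epsilon)^{\frac{1-\kappa}{\kappa}},$$

*and $L_C\to\bar L_C$ as $\gamma\to1$. Moreover, under $(\nu,C)$-recoverable noise, $\pi=\pi^*_{\gamma'}$ satisfies*

$$v^\pi_{\rm noisy}\ \ge\ \frac{1-\kappa}{1-\epsilon}\,(v^*_\gamma)^{\frac1{1-\kappa}}\ \ge\ v^*_\gamma-\kappa(1-\epsilon)^{\frac{1-\kappa}{\kappa}}. \tag{5}$$

*For integer $D$, (5) also holds with the discount of $\nu=\delta_D$ if we assume only that every noise transition can be undone in the clean MDP in expected time at most $D$.*

The last statement covers arbitrary noise kernels on any MDP of diameter at most $D$. The first inequality in (5) remains informative for sparse rewards, where $v^*_\gamma$ is small and additive bounds say nothing.

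We now return to the setting of Chen et al. They call noise *reversible* if, whenever $P'(s'|s,a)>0$, some action leads from $s'$ to $s$ with probability one under $P$. They call it *$(C_{\min},C_{\max})$-slowly-changing* if $-C_{\min}\le R(s')-R(s)\le C_{\max}$ for all such pairs. Noise with both properties is $(\delta_1,C)$-recoverable with $C=\min\{C_{\min},1\}$, and (3) gives their discount.

**Corollary 5.2** (Reversible Noise). *Let $\epsilon<1/2$. Suppose that the noise is reversible, is $(C_{\min},C_{\max})$-slowly-changing, and does not help. Then the stationary policy $\pi^*_{\gamma'}$ has loss at most the smaller of (1) and*

$$2\epsilon(1-\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}.$$

*The policy $\pi^*_{\gamma'}[\phi]$ has loss at most $L_C$, which is strictly smaller than (1) whenever $C_{\min}>0$.*

Table 2 compares the bounds. For $C_{\min}=0$, the limit $\bar L_0$ equals (1). In that case our contributions are the stationary policy and the proof that the constant is optimal.

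*Table 2.* **Loss bounds for reversible noise as $\gamma\to1$.**

| $\epsilon$ | Bound (1), $C=\frac12$ | $\bar L_{1/2}$ | Bound (1), $C=1$ | $\bar L_1$ |
|---|---|---|---|---|
| 0.10 | 0.144 | 0.109 | 0.207 | 0.131 |
| 0.25 | 0.500 | 0.328 | 0.750 | 0.375 |
| 0.40 | 1.535 | 0.662 | 2.535 | 0.704 |

## 6. Limits of Planning Without the Noise Kernel

Could a policy that learns, randomizes, or backtracks have a better guarantee? Could another discount? Throughout this section, $\nu$ has finite support in $\{1,2,\dots\}\cup\{\infty\}$. Some restriction at zero is needed, since sticky noise causes no loss at all.

**Definition 6.1.** A noise kernel is *admissible* for $M$ if it is $(\nu,C)$-recoverable and does not help.

### 6.1. No Policy Has a Better Guarantee

**Theorem 6.2** (Exact Minimax Loss). *Fix $\gamma,\epsilon,\nu,C$ and $\xi>0$. There are a finite MDP $M$ and admissible kernels $P'_1,\dots,P'_m$ such that every policy has loss at least $L_C-\xi$ under one of them. This includes randomized, history-dependent policies that observe past noise events. For $\nu=\delta_1$, the MDP is deterministic and the kernels are reversible and $(C,1)$-slowly-changing.*

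Together with Theorem 4.2, this gives

$$\sup_M\ \inf_\pi\ \sup_{P'\text{ admissible}}\ \mathrm{loss}(\pi)=L_C,$$

where $M$ ranges over finite MDPs that have an admissible kernel.

The construction offers the agent many paths that are identical in the clean MDP. On one of them, noise pushes the agent forward. Everywhere else it causes the longest and least rewarding detours allowed. The agent cannot find the favorable path in time.

The proof is in Appendix A.3. There we also show that, for reversible noise, $\bar L_C$ remains optimal for every value of $C_{\max}$, and that the assumption that noise does not help cannot be dropped.

### 6.2. When Only One Discount Works

**Theorem 6.3** (Optimal Discounts). *Suppose that $\nu\neq\delta_\infty$, and let $\beta\in(0,1)$.*

*(a) Assume that $\beta<\gamma'$, or that $\beta>\gamma'$ and $\nu$ is not a point mass. Then there is a finite MDP in which, for every nondecreasing nonconstant $h:[0,1]\to\mathbb R$, every policy $\pi^*_\beta[h]$ has loss strictly greater than $L_C$ under some admissible kernel.*

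*(b) Assume that $\nu$ is a point mass, $C=1$, and $\gamma'\le\beta\le\gamma$. Then $\pi^*_\beta$ has loss at most $L_1$ in every MDP and under every admissible kernel.*

Thus $\gamma'$ gives the shortest minimax optimal horizon. If the recovery time is random, it gives the only one. Part (b) shows that randomness is needed for this uniqueness.

The reason is that a planner with too long a horizon prefers slow, safe recoveries to fast, risky ones. It overlooks the fact that noise strikes again during a slow recovery. This mistake can cost essentially all of the reward.

**Proposition 6.4.** *Let $\epsilon=1/d$ for an integer $d\ge3$, and let $\xi>0$. There are a discount $\gamma$, a finite MDP, a state $s$, and a kernel that is admissible for $C=1$ and $\nu=(1-\zeta)\delta_1+\zeta\delta_\infty$ with $\zeta<\xi$, such that*

$$v^{\pi^*_\gamma}_{\rm noisy}(s)<\xi\qquad\text{and}\qquad v^{\pi^*_{\gamma'}}_{\rm noisy}(s)\ge\frac{1-2\epsilon}{2-2\epsilon}.$$

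Both results are proved in Appendix A.4.

## 7. Conclusion

The time needed to undo noise determines how much the planning horizon should shrink. A single equation gives the discounts for sticky, reset, and reversible noise and extends them to random recovery. Under the conditions of Section 6, a stationary policy planned at that discount has the best worst-case loss available without the noise kernel. One case remains open: for $0<C<1$, we bound the worst-case loss of planning with the untransformed reward but do not determine it exactly.

# A. Proofs

## A.1. Recoverable Noise

Equation (3) says that $b\gamma'=\gamma(1-\epsilon)$. Hence $b(1-\gamma')=1-\gamma+\gamma\epsilon(1-\theta)$, and the definition of $q$ gives

$$b(1-\gamma')(1-q)=1-\gamma,\qquad b(1-\gamma')q=\gamma\epsilon(1-\theta). \tag{6}$$

*Proof of Lemma 4.3.* Multiplying (4) by $b(1-\gamma')$ and using (6) gives

$$b(1-\gamma')\psi(r)-\gamma\epsilon(1-\theta)\psi(r-C)=(1-\gamma)r.$$

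Since $b\gamma'=\gamma(1-\epsilon)$ and $b+\gamma\epsilon\theta=1$, it follows that

$$(\gamma\epsilon\Delta_U-bG_U)(s,a)=(1-\gamma)R(s)+\gamma P_{\rm noisy}U(s,a)-U(s).$$

Evaluate this at $(s_t,a_t)$, multiply by $\gamma^t$, take expectations, and sum over $t$. The terms involving $U$ telescope to $-U(s_0)$. $\square$

*Proof of Lemma 4.4.* Fix $(s,a)$ and run the recovery policy of Definition 4.1. By the Bellman optimality equation for $W$, the process

$$Z_t=(1-\gamma')\sum_{k<t}(\gamma')^k\psi(R(s_k))+(\gamma')^tW(s_t)$$

is a bounded supermartingale. It converges as $t\to\infty$, so optional stopping applies even if $\tau$ can be infinite. As $\psi$ is nondecreasing,

$$P'W(s,a)=\mathbb EZ_0\ge\mathbb EZ_\tau\ge\mathbb E\Big[\big(1-(\gamma')^\tau\big)\psi(R(s)-C)+(\gamma')^\tau W(s)\Big]. \tag{7}$$

Since $\mathbb E(\gamma')^\tau=\theta$, this is the claim. $\square$

*Proof of Lemma 4.5.* The ratio $w_t/w'_t$ increases to infinity. The positive terms of the sequence $w_t-\lambda w'_t$ therefore form a tail, and their sum is the largest tail sum. The tail starting at $T$ sums to $\gamma^T-\lambda(\gamma')^T$, which proves the first identity.

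Next, $w_tr-w'_t\phi(r)=\int_0^r(w_t-w'_t\phi'(x))\,dx$, and the integrand is nonincreasing. The maximum over $r\in[0,1]$ is thus $\int_0^1(w_t-w'_t\phi'(x))_+\,dx$. Summing over $t$ and applying the first identity gives $L_C$.

The maximum is attained at the length $r_t$ of the interval $\{x\in(0,1):\phi'(x)<w_t/w'_t\}$. This length is nondecreasing in $t$, is $1$ or a multiple of $C$, and equals $1$ once $w_t>w'_t$. Finally, (6) gives $w_0/w'_0=b(1-q)\le1-q\le\phi'$, so $r_0=0$. $\square$

*Proof of Theorem 4.2.* Let $\psi$ be nondecreasing and satisfy (4), and put $W=v^*_{\gamma'}[\psi]$ and $\pi=\pi^*_{\gamma'}[\psi]$. Then $G_W(s,\pi(s))=0$ for all $s$. Lemmas 4.3 and 4.4 give

$$v^\pi_{\rm noisy}\ge v^*_{\gamma'}[\psi]. \tag{8}$$

Taking $\psi=\phi$ proves the first inequality in (a). For the second, take expectations along a clean trajectory of $\pi^*_\gamma$ and use Lemma 4.5:

$$v^*_\gamma(s)-v^*_{\gamma'}[\phi](s)\le\mathbb E\sum_t\big(w_tR(s_t)-w'_t\phi(R(s_t))\big)\le L_C. \tag{9}$$

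For (b), first apply (8) with $\psi(r)=r-Cq/(1-q)$. Then note that $P'$ is also $(\nu,1)$-recoverable and that $\gamma'$ and $q$ do not depend on $C$. We may therefore apply (a) with $C=1$, for which $\phi(r)=(1-q)r$ on $[0,1]$. Both transformed rewards have the same optimal policies as $R$, which proves the first inequality in (b). Inequality (9) makes no assumption on the noise, and its cases $C=0$ and $C=1$ prove the second. $\square$

## A.2. Closed-Form Bounds

*Proof of Corollary 5.1.* By (6), $b\gamma'=\gamma(1-\epsilon)$, and the inequality $1-x^j\le j(1-x)$,

$$q=\frac{\epsilon\gamma'}{1-\epsilon}\cdot\frac{1-\theta}{1-\gamma'}\le\bar q. \tag{10}$$

Put $p=1/(1-\kappa)$. Dividing (3) by $\gamma\gamma'$ and applying Jensen's inequality to $j\mapsto(\gamma')^j$ gives

$$\gamma^{-1}=(1-\epsilon)(\gamma')^{-1}+\epsilon\,\mathbb E(\gamma')^\tau\ge(\gamma')^{-(1-\kappa)}.$$

Thus $\gamma'\ge\gamma^p$. Substituting $x=\gamma^T$ in the definition of $\ell$ yields

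$$\ell(\lambda)\le\max_{x\ge0}(x-\lambda x^p)=\kappa\Big(\frac{1-\kappa}{\lambda}\Big)^{\frac{1-\kappa}{\kappa}}. \tag{11}$$

The bounds on $L_C$ follow from (10), (11), and $1-\bar q=(1-\kappa)/(1-\epsilon)$.

As $\gamma\to1$, we have $\gamma'\to1$ and $(1-\theta)/(1-\gamma')\to D$. Hence $q\to\bar q$ and $b\to1-\epsilon$. By (6), $(1-\gamma)/(1-\gamma')\to1-\kappa$, so $\log\gamma'/\log\gamma\to p$. The points $\gamma^T$ become dense in $[0,1]$, and the maximizer in (11) lies in $[0,1]$ for $\lambda\ge1-\bar q$. The integrand of $L_C$ therefore converges pointwise to that of $\bar L_C$, and bounded convergence gives $L_C\to\bar L_C$.

For (5), fix a state with $v:=v^*_\gamma(s)>0$; the other case is trivial. Arguing as in (9), for every $\lambda>0$,

$$v-\lambda v^*_{\gamma'}(s)\le\ell(\lambda)\le\max_{x\ge0}(x-\lambda x^p).$$

For $\lambda=v^{1-p}/p$ the maximum is attained at $x=v$, so $v^*_{\gamma'}(s)\ge v^p$. Theorem 4.2(b) and (10) give the first inequality in (5). The second is the maximization in (11) with $\lambda=1-\bar q$.

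For the last statement, take $\nu=\delta_D$, $C=1$, and $\psi=\phi$, and let $\tau$ be the return time. Jensen's inequality gives $\mathbb E(\gamma')^\tau\ge(\gamma')^D=\theta$. Since $\phi(R(s)-1)=0$ and $W\ge0$, inequality (7) still gives $\Delta_W\ge0$. This was the only use of recoverability. $\square$

*Proof of Corollary 5.2.* Here $D=1$, $\kappa=2\epsilon$, and $\theta=\gamma'$. By (10) and (11),

$$\frac q{1-q}=\frac{\epsilon\gamma'}{1-\epsilon-\epsilon\gamma'}\le\frac{\epsilon\gamma}{1-2\epsilon},\qquad L_0\le2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}},\qquad L_1\le2\epsilon(1-\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}.$$

Theorem 4.2 now gives the stated bounds on the losses. For $\lambda\le1$ we have $\ell(\lambda)\le\ell(1)+1-\lambda$. Hence, for $C>0$,

$$L_C\le L_0+\int_0^1q^{\lceil r/C\rceil}dr<L_0+\int_0^\infty q^{\lceil r/C\rceil}dr=L_0+\frac{Cq}{1-q},$$

and the right side is at most (1). $\square$

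## A.3. The Minimax Lower Bound

**MDP Definition.** Let $(r_t)$ be the sequence of Lemma 4.5, and choose $n\ge1$ with $r_n=1$. Fix integers $m,N\ge1$, and an integer $J\ge1$ that bounds the finite part of the support of $\nu$. Every state has an action *stay*, which is a deterministic self-loop. Action sets are padded to a common size with copies of *stay*.

- **Paths.** There is a start state $x_0$ with reward $r_0=0$. For each $i\le m$ there is a path $x_0,x^i_1,\dots,x^i_n$ with $R(x^i_t)=r_t$. Deterministic actions *forward* and *back* move along each path. These states have depth $0$.
- **Detours.** Recursively, each state $s$ of depth $k<N$ receives new states $s^\circ$ and $(s,j)$ for $j\in\{1,\dots,J,\infty\}$. They have depth $k+1$ and reward $(R(s)-C)_+$. Write $(s,0)=s$. An action *return* moves $(s,j)$ to $(s,j-1)$, and moves $s^\circ$ to $(s,\tau-1)$ with $\tau\sim\nu$. Here $\infty-1=\infty$.
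- **Noise.** Under every action, $P'_0$ sends a state $s$ of depth less than $N$ to $s^\circ$, and leaves a state of depth $N$ in place. For $i\ge1$, the kernel $P'_i$ agrees with $P$ on the forward actions of path $i$ (including the one at $x_0$) and on *stay* at $x^i_n$. Elsewhere it agrees with $P'_0$.

**Lemma A.1.** *Let $\beta\in(0,1)$, let $h$ be nondecreasing, and put $U=v^*_\beta[h]$. Then $U(x_0)=(1-\beta)\sum_t\beta^th(r_t)$. For every $s$ of depth less than $N$,*

$$U(s^\circ)=g(\beta)U(s)+(1-g(\beta))\,h\big((R(s)-C)_+\big)\le U(s). \tag{12}$$

*Proof.* A clean trajectory from $x_0$ stays at depth $0$ and earns at most $r_t$ at time $t$. Following one path to its end and staying there attains this bound at all times.

Put $\rho=h((R(s)-C)_+)$. The action *stay* gives $U(s)\ge h(R(s))\ge\rho$. Clearly $U(s,\infty)=\rho$. For finite $j\ge1$, the Bellman equation is

$$U(s,j)=(1-\beta)\rho+\beta\max\{U(s,j),U(s,j-1)\}.$$

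By induction, its unique solution is $U(s,j)=\rho+\beta^j(U(s)-\rho)$. The Bellman equation at $s^\circ$ then gives $U(s^\circ)=\rho+g(\beta)(U(s)-\rho)$. $\square$

*Proof of Theorem 6.2.* We first check admissibility. There are three kinds of noise transition. A move from $s$ to $s^\circ$ is undone by playing *return*, which takes a time with law $\nu$ and collects reward $(R(s)-C)_+$ in the meantime. If noise leaves the state in place, draw $\tau\sim\nu$ and stay until time $\tau$. If noise moves the agent forward, draw $\tau\sim\nu$, step back, and stay until time $\tau$. This is valid because $\tau\ge1$ and $r_{t+1}\ge r_t$.

Hence each $P'_i$ is $(\nu,C)$-recoverable. For $\nu=\delta_1$, the same cases show that it is reversible and $(C,1)$-slowly-changing. Condition (2) holds trivially where $P'_i$ agrees with $P$. Elsewhere it follows from (12) by comparison with *stay*.

Now take $\psi=\phi$ and $W=v^*_{\gamma'}[\phi]$. Under $P'_i$ with $i\ge1$, noise does not disturb an agent that follows path $i$. By Lemmas A.1 and 4.5,

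$$v^*_{\rm noisy}(x_0)=v^*_\gamma(x_0)=W(x_0)+L_C\qquad\text{under }P'_i. \tag{13}$$

Let $v^\pi_i$ be the noisy value of $\pi$ at $x_0$ under $P'_i$, and let $\mathbb E_0$ denote expectation under $P'_0$. For $P'_0$, equation (12) says that $\Delta_W=0$ at every state of depth less than $N$. At depth $N$ we have $\Delta_W\le1$, and this depth cannot be reached before time $N$. Lemma 4.3 therefore gives, for every policy,

$$v^\pi_0\le W(x_0)+\frac{\gamma^N}{1-\gamma}-b\,\mathbb E_0\sum_t\gamma^tG_W(s_t,a_t), \tag{14}$$

where $G_W\ge0$ by the Bellman equation.

Let $\sigma_i$ be the first time at which $\pi$ plays the forward action of path $i$ at $x_0$. This action is the only way to enter path $i$. The histories under $P'_i$ and $P'_0$, including noise events, thus have the same law up to and including that choice. Consequently,

$$v^\pi_i\le v^\pi_0+\mathbb E_0\gamma^{\sigma_i}.$$

The finite $\sigma_i$ are distinct, so $\sum_i\gamma^{\sigma_i}\le1/(1-\gamma)$. For some $i\ge1$, it follows that

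$$v^\pi_i\le W(x_0)+\frac{\gamma^N+1/m}{1-\gamma}.$$

Comparing with (13) and taking $m$ and $N$ large completes the proof. $\square$

**The role of $C_{\max}$.** Let $\nu=\delta_1$. Change $P'_i$ so that it leaves the agent in place at the forward steps of path $i$ where $r_{t+1}>r_t$. There are at most $k$ such steps, where $k=\lceil1/C\rceil$ for $C>0$ and $k=1$ for $C=0$. The kernel remains admissible and becomes $(C,0)$-slowly-changing.

Following path $i$ now incurs a total delay $Y$ with $\mathbb EY\le k\epsilon/(1-\epsilon)$. Since $(r_t)$ is nondecreasing, it earns at least $\mathbb E[\gamma^Y]\,v^*_\gamma(x_0)$. The lower bound therefore drops by at most $(1-\gamma)k\epsilon/(1-\epsilon)$, which vanishes as $\gamma\to1$.

**Noise that helps.** Let $x$ have $m$ self-loop actions, and let $y$ have actions leading to $x$ and to an absorbing state $z$. The reward is $1$ at $z$ and $0$ elsewhere. Let $P'_i$ leave the state unchanged, except that it sends $x$ to $y$ under action $i$. This noise is reversible and $(0,0)$-slowly-changing, and $v^*_{\rm noisy}(x)\to1$ as $\gamma\to1$.

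By the argument with $\sigma_i$ above, every policy earns at most $1/(m(1-\gamma))$ from $x$ under some $P'_i$. So if noise may help, the minimax loss can be arbitrarily close to $1$.

## A.4. Optimal Discounts

*Proof of Theorem 6.3(a).* We first find a finitely supported distribution $\mu$ on $\{1,2,\dots\}\cup\{\infty\}$ whose generating function $f$ satisfies

$$f(\beta)>g(\beta)^2,\qquad f(\gamma')<g(\gamma')^2,\qquad f(\gamma)\le g(\gamma). \tag{15}$$

Suppose that $\beta<\gamma'$. On $(0,1)$, the function $g(x)^2/x$ is strictly increasing and takes values in $(0,1)$. Choose $\alpha$ strictly between its values at $\beta$ and $\gamma'$, and put $\mu=\alpha\delta_1+(1-\alpha)\delta_\infty$. Then $f(x)=\alpha x$ satisfies the first two conditions, and $f(\gamma)<g(\gamma)^2\le g(\gamma)$.

Suppose instead that $\beta>\gamma'$ and that $\nu$ is not a point mass. The convolution $\nu*\nu$ has generating function $g^2$, and it has atoms $i<j\le\infty$ with $j\ge i+2$. Obtain $\mu$ from it by moving mass $\eta\alpha$ from $i$, and mass $\eta(1-\alpha)$ from $j$, to $i+1$. Then

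$$f(x)-g(x)^2=\eta\,(x^i-x^j)\big(H(x)-\alpha\big),\qquad H(x)=1-\Big(\sum_{0\le k<j-i}x^k\Big)^{-1}.$$

The function $H$ is strictly increasing with values in $(0,1)$. Choosing $H(\gamma')<\alpha<H(\beta)$ gives the first two conditions. The third holds for small $\eta>0$ because $0<g(\gamma)<1$.

Now take the MDP of Appendix A.3 with $m=2$, $N\ge3$, and $J$ large enough to bound the finite support of $\mu$ as well. At the state $u=(x_0^\circ)^\circ$, add one action *shortcut*, which leads to $(x_0,\sigma-1)$ with $\sigma\sim\mu$. Noise acts on it as on the other actions at $u$.

Consider any discount $x$ and any nondecreasing $h$, shifted so that $h(0)=0$, and let $U=v^*_x[h]$. The proof of Lemma A.1 still gives the formula for $U(x_0)$, and gives (12) for all $s\ne x_0^\circ$. Since $R(x_0)=0$, the actions *return* and *shortcut* at $u$ have values

$$g(x)^2\,U(x_0)\qquad\text{and}\qquad f(x)\,U(x_0),$$

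respectively. Also, $U(x_0)>0$ when $h$ is nonconstant. The three conditions in (15) now have the following consequences.

- At discount $\beta$, *shortcut* is the only optimal action at $u$.
- At discount $\gamma'$, the function $W=v^*_{\gamma'}[\phi]$ is unchanged, so (14) still holds. The action gap of *shortcut* is $G_0=(\theta^2-f(\gamma'))W(x_0)>0$, which does not depend on $N$.
- At discount $\gamma$, we have $v^*_\gamma(u)\le g(\gamma)v^*_\gamma(x_0)=v^*_\gamma(x_0^\circ)$. Thus (2) still holds, the kernels remain admissible, and (13) is unchanged.

Let $\pi=\pi^*_\beta[h]$. It is deterministic and stationary, so there is a path $i\in\{1,2\}$ that it never enters from $x_0$. For this path, $v^\pi_i=v^\pi_0$. With probability at least $\epsilon^2$, the agent is at $u$ at time $2$, where it plays *shortcut*. By (13) and (14), its loss under $P'_i$ is at least

$$L_C+b\gamma^2\epsilon^2G_0-\frac{\gamma^N}{1-\gamma}.$$

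This exceeds $L_C$ for large $N$. $\square$

*Proof of Theorem 6.3(b).* Write $\nu=\delta_D$, $V=v^*_\beta$, and $\pi=\pi^*_\beta$. Define $F:[0,1]\to[0,1]$ by $F(0)=0$, $F(\beta^t)=(\gamma')^t$ for integers $t\ge0$, and linear interpolation. Its slope on $[\beta^{t+1},\beta^t]$ is $\frac{1-\gamma'}{1-\beta}(\gamma'/\beta)^t$. Since $\gamma'\le\beta$, the function $F$ is increasing and convex, with slope at most $\frac{1-\gamma'}{1-\beta}$. It also satisfies $F(\beta x)=\gamma'F(x)$.

Take $U=(1-q)F\circ V$ and $\psi=\phi$, which equals $(1-q)r_+$ on $[-1,1]$. The Bellman equation for $V$, the slope bound, and Jensen's inequality give

$$F(V(s))\le(1-\gamma')R(s)+F\big(\beta PV(s,\pi(s))\big)\le(1-\gamma')R(s)+\gamma'P(F\circ V)(s,\pi(s)).$$

Thus $G_U(s,\pi(s))\le0$. Recovery in $D$ steps with nonnegative rewards gives $P'V(s,a)\ge\beta^DV(s)$. By Jensen's inequality again,

$$P'U(s,a)\ge(1-q)F(\beta^DV(s))=\theta U(s),$$

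so $\Delta_U\ge0$. Lemma 4.3 yields $v^\pi_{\rm noisy}\ge U$.

It remains to show that $v^*_\gamma-U\le L_1$. If $V(s)=0$, then $v^*_\gamma(s)=0$ and there is nothing to prove. Otherwise, write $V(s)=\alpha\beta^T+(1-\alpha)\beta^{T+1}$ with $\alpha\in[0,1]$, and put $\lambda=w_T/((1-\beta)\beta^T)$.

Since $\beta\le\gamma$, the coefficient $w_t-\lambda(1-\beta)\beta^t$ is nonpositive for $t\le T$ and nonnegative for $t\ge T$. Arguing as in (9), we obtain

$$v^*_\gamma(s)-\lambda V(s)\le\gamma^k-\lambda\beta^k\quad\text{for }k\in\{T,T+1\}.$$

Averaging these inequalities with weights $\alpha$ and $1-\alpha$ gives $v^*_\gamma(s)\le\alpha\gamma^T+(1-\alpha)\gamma^{T+1}$. On the other hand,

$$U(s)=(1-q)\big(\alpha(\gamma')^T+(1-\alpha)(\gamma')^{T+1}\big).$$

Hence $v^*_\gamma(s)-U(s)\le\ell(1-q)=L_1$. $\square$

*Proof of Proposition 6.4.* Take $\gamma$ close enough to $1$ that $\zeta=d(1-\gamma)<\min\{1,\xi\}$. The states are $0,\dots,n$ and a trap that is absorbing under both $P$ and $P'$. The reward is $1$ at state $0$ and $0$ elsewhere.

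The action *walk* moves $j$ to $(j-1)_+$. For $0\le k\le d$, the action *leap* $k$ moves $j$ to $(j-k)_+$ with probability $1-\zeta$, and to the trap otherwise. Noise moves $j$ to $\min\{j+d,n\}$. One leap undoes it with probability $1-\zeta$, so it is $(\nu,1)$-recoverable. At the trap, $\tau$ is drawn independently.

Since $1-\zeta<1-(d-1)(1-\gamma)\le\gamma^{d-1}$, the Bellman equation gives $v^*_\gamma(j)=\gamma^j$, with *walk* as the only optimal action. In particular, (2) holds.

Consider walking from state $0$ under noise, first with $n=\infty$. The position is at least a sum of independent bounded increments with mean $\epsilon d-(1-\epsilon)=\epsilon>0$. By Hoeffding's inequality, the expected number of visits to $0$ is a finite constant $B$ that depends only on $d$. For finite $n\ge dN$, the process is the same up to time $N$. Therefore

$$v^{\pi^*_\gamma}_{\rm noisy}(0)\le(1-\gamma)B+\gamma^N,$$

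which is less than $\xi$ if we take $\gamma$ close to $1$ and then $N$ large.

Finally, $v^*_{\gamma'}(0)=1$, so Theorem 4.2(b) gives $v^{\pi^*_{\gamma'}}_{\rm noisy}(0)\ge1-q$. Put $X=b(1-\gamma')=1-\gamma+\gamma\epsilon(1-\theta)$. Using $1-\theta\le1-\gamma'+\zeta$, $\epsilon\zeta=1-\gamma$, and $b\ge1-\epsilon$, we get

$$X\le2(1-\gamma)+\frac{\epsilon X}{1-\epsilon}.$$

By (6), $1-q=(1-\gamma)/X\ge(1-2\epsilon)/(2-2\epsilon)$. $\square$
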